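# THE PRICE OF SEQUENTIAL DESIGNS FOR POINTWISE ESTIMATION IN MULTIVARIATE REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

For nonrandom covariables in $[-1,1]^d$, the best accuracy for estimating a regression function or a derivative at a point is a modulus $\omega_n$ that depends only on the empirical design distribution. We determine how much of this accuracy survives when each covariable may depend on the past. The errors are martingale differences with a known bound on the conditional variance. The regression function lies in a known ball of the Hölder space of smoothness $\beta$ (case $p=\infty$), or of the Sobolev space of order $\beta+d/2$ with non-integer $\beta$ (case $p=2$). For $d\ge2$ and $\beta>1$ we construct an estimator with error $O_P(n^\kappa\omega_n)$ under every sequential design, where $1/\kappa=2+4/p+4\beta/(d-1)+2\beta/(\beta-1)$. For the value and the first derivatives at the origin no estimator achieves a factor of smaller order, even if the sampling rule is known and the errors are Gaussian. If $d=1$ or $\beta\le1$, the factor $\sqrt{\log n}$ suffices.

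## 1. INTRODUCTION

Experiments are often run one observation at a time, and the next covariable is chosen after the earlier responses have been seen. We describe this by the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad X_i\in\Omega=[-1,1]^d,\qquad i=1,\dots,n. \tag{1}$$

For some filtration $(\mathcal F_i)$ the covariable $X_i$ is $\mathcal F_{i-1}$-measurable, the error $\varepsilon_i$ is $\mathcal F_i$-measurable, and

$$\mathbb E[\varepsilon_i\,|\,\mathcal F_{i-1}]=0,\qquad \mathbb E[\varepsilon_i^2\,|\,\mathcal F_{i-1}]\le V. \tag{2}$$

The function $m$ belongs to a ball $\{\|m\|\le L\}$ of a space of smooth functions. We want to estimate $m(x)$ or a derivative $D_\gamma m(x)$.

For i.i.d. covariables with a regular density the optimal rate is due to Stone [13]. Liese and Steinke [12] showed that local polynomials attain the same rate for independent, possibly nonrandom, covariables whose average distribution is locally smooth. They emphasized that without such a condition the design does influence the rate. Gaïffas [8] computed this influence for degenerate densities on the line.

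For nonrandom covariables the influence of the design has a complete description. Put $\overline\mu_n=\frac1n\sum_i\delta_{X_i}$ and

$$\omega_n(x,\gamma)=\sup\Big\{D_\gamma f(x):\ \|f\|\le1,\ \ n\int f^2\,\mathrm d\overline\mu_n\le1\Big\}. \tag{3}$$

By Donoho [7], the minimax error has the order $\omega_n(x,\gamma)$, uniformly over all nonrandom designs. The quantity (3) can also be computed after a sequential experiment. The question is by what factor it must then be enlarged to be a valid error bound.

In linear models of fixed dimension the loss is logarithmic. This is the content of the consistency theorem of Lai and Wei [10] and of the inequalities of Abbasi-Yadkori et al. [1]. Delattre and Gaïffas [6] obtained design dependent rates for kernel estimators with martingale errors.

For balls of reproducing kernel Hilbert spaces the standard factor is the square root of the information gain, see Chowdhury and Gopalan [5]. For the Matérn kernel of smoothness $\beta$ this is $n^{d/(4\beta+2d)}$, up to logarithms. The regularization used by Whitehouse et al. [16] leads to $n^{d/(4\beta+4d)}$, again up to logarithms. Vakili et al. [14] posed the smallest possible growth of the factor as an open problem. Lattimore [11] showed in continuous time that the standard bounds cannot be improved for general kernels. To our knowledge the correct order has not been determined for multivariate Hölder or Sobolev classes.

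We prove that for $d\ge2$ and $\beta>1$ the correct factor for values and first derivatives is $n^\kappa$, where

$$\frac1\kappa=2+\frac4p+\frac{4\beta}{d-1}+\frac{2\beta}{\beta-1}. \tag{4}$$

Here $p=\infty$ for Hölder classes, and $p=2$ for Sobolev (Matérn) classes with non-integer $\beta$. For the Matérn kernel with $\beta=3/2$ in the plane, the two earlier exponents are $1/5$ and $1/7$, whereas $\kappa=1/16$. The lower bound holds for all estimators and for a single known sampling rule. If $d=1$ or $\beta\le1$, there is no polynomial loss.

Section 2 introduces the estimator and states its error bound. Section 3 constructs a least favourable sampling rule and derives the main theorem, together with a nonparametric counterpart of the theorem of Lai and Wei. Section 4 comments on the scope of the results. The statements of Section 2 are proved in Section 5.

## 2. AN ESTIMATOR BASED ON LOCAL TESTS

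Let $\beta=s+\eta$ with an integer $s\ge0$ and $\eta\in(0,1]$. We use one of the following two norms for functions on $\mathbb R^d$.

* *Hölder case, $p=\infty$:*
$$\|f\|=\max_{|\alpha|\le s}\sup_x|D_\alpha f(x)|+\max_{|\alpha|=s}\sup_{x\ne y}\frac{|D_\alpha f(x)-D_\alpha f(y)|}{|x-y|^\eta}.$$
* *Sobolev case, $p=2$, where we always assume $\eta<1$:*
$$\|f\|^2=\int(1+|\xi|^2)^{\beta+d/2}|\widehat f(\xi)|^2\,\mathrm d\xi .$$

Fix $L,V>0$. Let $\mathcal P_n$ be the class of all distributions of the data that satisfy (1) and (2) with $\|m\|\le L$. The letters $c,C$ denote positive constants which depend only on $d,\beta,p,L,V$ and may change from line to line.

**Example 1.** Consider the Hölder case with nonrandom covariables, and let $h_n=n^{-1/(2\beta+d)}$. The condition used in [12] is that, for some $a_0>0$,

$$\int h_n^{-d}\,w\Big(\frac{y-x}{h_n}\Big)\,\overline\mu_n(\mathrm dy)\to a_0\int w(y)\,\mathrm dy \tag{5}$$

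for every continuous $w$ with compact support. By [12] and [7], $\omega_n(x,\gamma)$ then has Stone's order $n^{-(\beta-|\gamma|)/(2\beta+d)}$.

**Example 2.** In the Sobolev case the reproducing kernel is a Matérn kernel of smoothness $\beta$. In Gaussian process regression with this kernel and unit noise variance, the posterior standard deviation is

$$\mathrm{sd}_n(x)=\sup\Big\{f(x):\|f\|^2+\sum_if(X_i)^2\le1\Big\}.$$

Hence $\mathrm{sd}_n(x)\le\omega_n(x,0)\le\sqrt2\,\mathrm{sd}_n(x)$ for every design.

Fix a $C^\infty$ function $\chi$ with $0\le\chi\le1$ which equals $1$ on $[-\frac14,\frac14]^d$ and has support in $(-\frac13,\frac13)^d$. For a cube $Q$ let $E(f,Q)$ be the distance in the supremum norm on $Q$ from $f$ to the polynomials of degree at most $k_0=\lceil\beta+d/2\rceil$. We need four standard properties of the two norms.

**Lemma 3.** Let $\|f\|\le1$ and $0<r\le1$.

(a) The Hölder norm of $f$ is at most a constant $B$.

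(b) If $Q$ runs through a grid of cubes with edge length $r$, then $\|(E(f,Q))_Q\|_{\ell^p}\le Cr^\beta$.

(c) For every $x$,
$$\big\|f\cdot\chi((\cdot-x)/r)\big\|\le C\Big(1+\max_{|\alpha|\le s}|D_\alpha f(x)|\,r^{|\alpha|-\beta}\Big).$$

(d) If $z_1,\dots,z_K$ are distinct points of a grid with spacing $r$, then
$$\Big\|\sum_kb_k\,\chi((\cdot-z_k)/r)\Big\|\le Cr^{-\beta}\|(b_k)\|_{\ell^p}.$$

For $n\ge3$ we define three quantities depending on $n$. If $d\ge2$ and $\beta>1$, put

$$\Pi=n^\kappa,\qquad h=\Pi^{-1/(\beta-1)},\qquad t=\Pi/\sqrt n. \tag{6}$$

Then $\kappa<1/4$, and (4) is equivalent to

$$h^\beta/t=\Pi^{2\beta/(d-1)+2/p}. \tag{7}$$

If $d=1$ or $\beta\le1$, put $\Pi=\sqrt{\log n}$, $h=1$ and $t=\Pi/\sqrt n$.

The next proposition is the core of the upper bound. It provides a small family of test functions which detects every local deviation from the true regression function.

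**Proposition 4.** There is a finite set $\mathcal U$ of Borel functions, bounded in modulus by $B$, with $\log|\mathcal U|\le C\Pi^2$ and the following property. For every $f$ with $\|f\|\le1$ and every $x\in\Omega$ there are $u\in\mathcal U$ and a function $f^*$ such that $D_\alpha f^*(x)=D_\alpha f(x)$ for $|\alpha|\le s$, and

$$uf\ge u^2,\qquad |f^*|\le C(|u|+t),\qquad \|f^*\|\le C\Pi. \tag{8}$$

Dividing the responses by $2L$, we may define the estimator for $L=1/2$ only. As the errors have only two moments, we use Catoni's [4] increasing function

$$\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2).$$

Its use for martingales follows Wang and Ramdas [15]. Given $\delta\in(0,1)$, set $\lambda=1/(2V+2B^2)$ and $\zeta=\log(2|\mathcal U|/\delta)$. Call a function $g$ *accepted* if

$$\sum_{i=1}^n\psi\big(\lambda u(X_i)(Y_i-g(X_i))\big)\le\frac\lambda4\sum_{i=1}^nu(X_i)^2+\zeta+1\qquad\text{for all }u\in\mathcal U. \tag{9}$$

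Fix a sequence in the ball $\{\|g\|\le L\}$ that is dense in this ball for the supremum norm on $\Omega$. Let $\widehat m_n$ be its first accepted member, and let $\widehat m_n=0$ if there is none. Estimation by a finite family of robust tests goes back to Le Cam and Birgé, see [2]. What is specific here is the family $\mathcal U$.

**Theorem 5.** For every $n\ge3$, $\delta\in(0,1)$ and $P\in\mathcal P_n$, with probability at least $1-\delta$,

$$|D_\gamma\widehat m_n(x)-D_\gamma m(x)|\le C\big(\Pi+\sqrt{\log(1/\delta)}\big)\,\omega_n(x,\gamma)$$

simultaneously for all $x\in\Omega$ and all $|\gamma|\le s$.

Lemma 3, Proposition 4 and Theorem 5 are proved in Section 5.

## 3. OPTIMAL PENALTY

Throughout this section $d\ge2$ and $\beta>1$. We show that the factor $n^\kappa$ is optimal in the following sense.

**Definition 6.** A sequence $\Pi_n$ is the *optimal penalty* for estimating $D_\gamma m(x)$ if two conditions hold. First, some estimators $T_n$ satisfy

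$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}P\big(|T_n-D_\gamma m(x)|>M\,\Pi_n\,\omega_n(x,\gamma)\big)=0. \tag{10}$$

Second, for all estimators $T_n$ and every positive sequence $\Pi_n'=o(\Pi_n)$,

$$\liminf_{n\to\infty}\sup_{P\in\mathcal P_n}P\big(|T_n-D_\gamma m(x)|>\Pi_n'\,\omega_n(x,\gamma)\big)\ge\tfrac12. \tag{11}$$

A *sampling rule* specifies each $X_i$ as a measurable function of the preceding observations. It does not depend on $m$. For the lower bounds we use one sampling rule and i.i.d. $\mathsf N(0,V)$ errors.

As in [12], we compare distributions by the Hellinger integral $H(P,Q)=\int\sqrt{\mathrm dP\,\mathrm dQ}$. It is multiplicative over products, and the total variation distance satisfies $\mathrm{TV}\le\sqrt{1-H^2}$. For positive numbers, $\sqrt{yy'}=(y+y')/(2\cosh(\frac12\log(y/y')))$. Therefore

$$|\log(\mathrm dP/\mathrm dQ)|\le\epsilon\quad\text{implies}\quad H(P,Q)\ge1/\cosh(\epsilon/2)\ge e^{-\epsilon^2/8}. \tag{12}$$

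*The regression functions.* Let $n$ be large. With $\Pi,h,t$ from (6), put

$$q=\lceil\Pi^{2/(d-1)}\rceil,\qquad K=q^{d-1},\qquad N=\Big\lfloor\frac n{8K}\Big\rfloor,$$

$$r=\frac hq,\qquad r'=\frac h{\lceil K^{1/d}\rceil},\qquad t'=K^{-1/p}(r')^\beta .$$

By (6) and (7),

$$K\asymp\Pi^2,\qquad c\le Nt^2\le1,\qquad K^{1/p}t\asymp r^\beta,\qquad t'/t\asymp K^{\beta/(d(d-1))}. \tag{13}$$

In particular $t\le r/4$ for large $n$, because $\beta>1$.

Let $z_1,\dots,z_K$ form a grid with spacing $r$ in $[h,2h)^{d-1}\times\{0\}$. Let $z_1',\dots,z_K'$ be distinct points of a grid with spacing $r'$ in $x^*+[h,2h)^d$, where $x^*=(\frac12,\dots,\frac12)$. For signs $\sigma,\tau_1,\dots,\tau_K\in\{-1,1\}$ define

$$m_{\sigma,\tau}(x)=a\Big[\sigma x_d\,\chi(x)+\sigma t\sum_k\tau_k\,\chi\Big(\frac{x-z_k}r\Big)+t'\sum_k\tau_k\,\chi\Big(\frac{x-z_k'}{r'}\Big)\Big]. \tag{14}$$

By Lemma 3(d) and (13), there is a constant $a\in(0,\sqrt V]$ such that $\|m_{\sigma,\tau}\|\le L$. Let $e_d$ be the last unit vector. For $m=m_{\sigma,\tau}$ we have

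$$m(z_k)=a\sigma\tau_kt,\qquad m(z_k')=a\tau_kt',\qquad m(z_k-\tau_kte_d)=0, \tag{15}$$

$$D_{e_d}m(0)=a\sigma,\qquad m(be_d)=a\sigma b\quad\text{for }0\le b\le\tfrac14. \tag{16}$$

*The sampling rule.* Carry out the following steps for $k=1,\dots,K$.

1. Observe repeatedly at $z_k$, and let $S_i$ be the sum of the first $i$ of these responses. Stop at the first $i\in[N,2N]$ with $|S_i|\le\log n$, and call $k$ a *success*. If there is no such $i$, stop after $2N$ observations and pass to the next $k$.
2. After a success, take $N$ observations at $z_k'$. Let $\widehat\tau_k\in\{-1,1\}$ be the sign of their sum.
3. After a success, take $N$ observations at $z_k-\widehat\tau_kte_d$.

The rule thus looks up $\tau_k$ only when the data at $z_k$ say almost nothing about $\sigma\tau_k$. It then uses $\tau_k$ to sample at a zero of $m$.

Call a set $\mathcal S\subseteq\{1,\dots,K\}$ *rich* if

$$\frac1K\sum_{k\in\mathcal S}R(z_k/h)^2\ge c_0R(0)^2 \tag{17}$$

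for all polynomials $R$ of degree at most $s-1$ in the first $d-1$ variables. The constant $c_0>0$ is chosen in the proof below. If the set of successes is not rich, perform a *repair*: take $N$ observations at each of the $K$ points $z_k+te_d$. At most $5NK\le5n/8$ observations have now been used. Take all remaining ones at the origin.

Let $P_\sigma$ be the distribution of the data under $m_{\sigma,\tau}$, averaged over independent uniform signs $\tau_1,\dots,\tau_K$.

**Proposition 7.** For large $n$ the sampling rule has the following properties.

(i) For every outcome of the experiment and every $b\in[0,\frac14]$,

$$\omega_n(0,e_d)\le C/\Pi,\qquad \omega_n(be_d,0)\le C\big(n^{-1/2}+b/\Pi+b^{\min(\beta,2)}\big).$$

(ii) $\mathrm{TV}(P_1,P_{-1})\le Cn^{-c}$.

*Proof.* We first show that a repair is unlikely. Imagine that all $2N$ responses in step 1 are generated. The variables $S_N/\sqrt{NV}$ and $(S_{2N}-S_N)/\sqrt{NV}$ are independent and normal, with variance $1$ and means of modulus at most $1$. Hence $S_N>0>S_{2N}$ with probability at least $c$. On this event $k$ is a success unless some response exceeds $\log n$ in modulus, which has probability $o(1)$.

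The success indicators are therefore independent with a common mean $\pi_n\ge c$. By symmetry, $\pi_n$ does not depend on the signs. The moment matrix

$$\Big(\frac1K\sum_{k=1}^K(z_k/h)^{\alpha+\alpha'}\Big)_{|\alpha|,|\alpha'|\le s-1}$$

in the first $d-1$ variables converges to the positive definite moment matrix of $[1,2]^{d-1}$. Restricting the sum to the successes multiplies the expectation by $\pi_n$ and gives entries of variance $O(1/K)$. So for a suitable $c_0$ the full index set is rich, and by Chebyshev's inequality a repair has probability $O(1/K)$.

(i) For every outcome there is a rich set $\mathcal S$ such that, for each $k\in\mathcal S$, the point $z_k$ and one of the points $z_k\pm te_d$ are each used at least $N$ times. Let $\|f\|\le1$ and $\sum_if(X_i)^2\le1$, and put $g=D_{e_d}f$. By Lemma 3(a), $g$ is Hölder continuous with exponent $\eta'=\min(1,\beta-1)$.

We have $t^{\eta'}\le1/\Pi$. For $\beta\ge2$ this follows from $\kappa<1/4$, and for $\beta<2$ from $t\le h$. The mean value theorem gives

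$$|g(z_k)|\le t^{-1}|f(z_k\pm te_d)-f(z_k)|+C/\Pi .$$

Taylor's formula gives $g(z_k)=R(z_k/h)+O(h^{\beta-1})$ for a polynomial $R$ as in (17) with $R(0)=g(0)$. As $h^{\beta-1}=1/\Pi$, we obtain from (17) and (13)

$$c_0\,g(0)^2\le\frac C{KNt^2}+\frac C{\Pi^2}\le\frac C{\Pi^2}.$$

This is the first bound. At least $3n/8$ covariables equal $0$, so $|f(0)|\le Cn^{-1/2}$. The second bound now follows from $|f(be_d)|\le|f(0)|+b|g(0)|+Cb^{1+\eta'}$.

(ii) Consider an idealized experiment in which step 3 uses $\tau_k$ instead of $\widehat\tau_k$ and no repair is made. Couple it with the actual experiment by using the same errors. By (13), the two data sets differ with probability at most

$$K\exp\{-Na^2(t')^2/(2V)\}+C/K\le Cn^{-c}.$$

In the idealized experiment the observations at the origin are pure noise. The records belonging to different $k$ are independent given $\sigma$. We compute the likelihood ratio of one record between $\sigma=1$ and $\sigma=-1$.

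If $k$ is not a success, the record consists of step 1 only. Since $\sigma\tau_k$ is a uniform sign, the ratio is $1$.

If $k$ is a success, the design point of step 3 reveals $\tau_k$. By (15), the responses in steps 2 and 3 then have a distribution free of $\sigma$. So the ratio is $\exp(2a\tau_ktS/V)$, where $S$ is the stopped sum and $|S|\le\log n$.

Thus (12) applies to each record with $\epsilon=2at(\log n)/V$. The total variation distance in the idealized experiment is at most

$$\big(1-e^{-K\epsilon^2/4}\big)^{1/2}\le\sqrt K\,\epsilon/2\le Cn^{2\kappa-1/2}\log n .$$

Since $\kappa<1/4$, assertion (ii) follows. □

We come to the main result.

**Theorem 8.** Let $d\ge2$, $\beta>1$ and $|\gamma|\le1$. In the Hölder case, and in the Sobolev case with non-integer $\beta$, the optimal penalty for estimating $D_\gamma m(0)$ is $n^\kappa$, with $\kappa$ from (4). The lower bound (11) remains true if, for each $n$, the supremum is restricted to one known sampling rule and i.i.d. Gaussian errors.

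*Proof.* Theorem 5 with $\delta=1/n$ gives (10).

Suppose a functional takes the value $\sigma\theta$ at $m_{\sigma,\tau}$, where $\theta>0$. For any estimator $T$ the events $\{|T-\theta|<\theta\}$ and $\{|T+\theta|<\theta\}$ are disjoint. Proposition 7(ii) therefore yields

$$\max_{\sigma,\tau}P_{m_{\sigma,\tau}}(|T-\sigma\theta|\ge\theta)\ge\tfrac12-Cn^{-c}. \tag{18}$$

For $\gamma=e_d$ we have $\theta=a$ by (16), while $\omega_n(0,e_d)\le Cn^{-\kappa}$ for every outcome. This proves (11). The other first derivatives follow by permuting the coordinates.

For $\gamma=0$ let $w\in[n^{-1/2},1]$ and

$$b=\tfrac14\min\big(n^\kappa w,\ w^{1/\min(\beta,2)}\big). \tag{19}$$

Translate the functions and the design by $-be_d$. The norms do not change and the design stays in $\Omega$. After the translation, $\omega_n(0,0)\le C_0w$ for every outcome, with a constant $C_0$. Moreover (18) holds for the functional $m(0)$ with $\theta=ab$.

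Now take $w=n^{-1/2}$. Then $n^\kappa w=t$ and $t^{\min(\beta,2)}=t^{1+\eta'}\le t/\Pi=w$. Hence $b=n^\kappa w/4$, which proves (11). □

For $\beta\le2$ we also obtain the exact rate that a prescribed quality of the realized design guarantees. For nonrandom designs with $\omega_n(0,0)\le C_0n^{-\vartheta}$, the guaranteed error would have the order $n^{-\vartheta}$.

**Corollary 9.** Let $d\ge2$, $1<\beta\le2$ and $0<\vartheta\le\frac12$. Over all $P\in\mathcal P_n$ with $\omega_n(0,0)\le C_0n^{-\vartheta}$ almost surely, the minimax error in probability for estimating $m(0)$ has the order

$$n^{-\max(\vartheta-\kappa,\ \vartheta/\beta)} .$$

*Proof.* The lower bound is (18) and (19) with $w=n^{-\vartheta}$. Theorem 5 gives the order $n^\kappa w$. It remains to attain the order $w^{1/\beta}$.

By Lemma 3(d) there is $\ell\asymp w^{1/\beta}$ such that $f=2C_0w\,\chi(\cdot/\ell)$ has norm at most $1$ for large $n$. As $f(0)>\omega_n(0,0)$, we must have $\sum_if(X_i)^2>1$. Hence at least $N_0=\lceil(2C_0w)^{-2}\rceil$ covariables lie in $[-\ell,\ell]^d$. Average the responses at the first $N_0$ of them. The corresponding values of $m$ differ from $m(0)$ by at most $C\ell$. The selection is predictable, so the average of the errors has second moment at most $V/N_0\le Cw^2$. □

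Our last result concerns one infinite experiment and one fixed regression function. It is a nonparametric counterpart of the sufficient condition and the counterexample of Lai and Wei [10].

**Theorem 10.** Let $d\ge2$ and $\beta>1$.

(a) Construct $\widehat m_n$ with $\delta=n^{-2}$. For every infinite sequence satisfying (1) and (2) with $\|m\|\le L$, every $x\in\Omega$ and every $|\gamma|\le s$, we have $D_\gamma\widehat m_n(x)\to D_\gamma m(x)$ almost surely on the event $\{n^\kappa\omega_n(x,\gamma)\to0\}$.

(b) In the Hölder case there is an infinite sampling rule with $\sup_nn^\kappa\omega_n(0,e_d)\le C$ for every outcome and the following property. With i.i.d. Gaussian errors, no sequence of estimators converges in probability to $D_{e_d}m(0)$ for every $m$ with $\|m\|\le L$.

*Proof.* Part (a) follows from Theorem 5 and the Borel–Cantelli lemma.

For (b), run the rule of Proposition 7 in consecutive blocks of lengths $n_j=A^j$, $j\ge j_1$, with $j_1$ large. Choose the integer $A$ so large that the corresponding values of $h$ satisfy $h_{j+1}\le h_j/8$. The modulus $\omega_n$ does not increase with $n$, so Proposition 7(i) gives $\omega_n(0,e_d)\le Cn^{-\kappa}$ for all $n$.

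Let $m$ consist of the first term of (14) and of the two sums in (14) for all blocks. We use one sign $\sigma$ and new signs $\tau_k$ in every block. The bumps of block $j$ are supported where the distance from $0$ or from $x^*$, in the maximum norm, lies in $[2h_j/3,\,7h_j/3]$. Hence the bumps of different blocks have disjoint supports, and those of one block vanish at the design points of all other blocks.

The series converges in $C^s$. A Hölder difference quotient involves at most two blocks. Thus $\|m\|\le L$ after decreasing $a$, and $D_{e_d}m(0)=a\sigma$.

Average over all signs $\tau_k$. Given $\sigma$, the blocks are independent. By Proposition 7(ii), the two distributions of the whole infinite sequence have total variation distance at most $\sum_{j\ge j_1}Cn_j^{-c}$. This is at most $1/2$ for large $j_1$. If $T_n$ were consistent at every $m$, dominated convergence would give $P_\sigma(\sigma T_n>0)\to1$ for both values of $\sigma$. That is impossible. □

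## 4. DISCUSSION

The exponent (4) reflects three relations which occur in both bounds.

* A function with slope of order one can be cut off at distance $h$ from one of its zeros at the cost $h^{1-\beta}$ in norm.
* A piece of hypersurface of diameter $h$ carries $K=(h/r)^{d-1}$ bumps of width $r$ and height $t=K^{-1/p}r^\beta$.
* These bumps are at the noise level when $nt^2=K$.

The penalty is the common value of $h^{1-\beta}$ and $\sqrt K$. The first cost is bounded when $\beta\le1$, and the hypersurface reduces to a point when $d=1$.

The least favourable designs are concentrated near a hyperplane, and some irregularity of this kind is needed. Suppose the empirical distribution of a sequential design satisfies (5) in probability, and use a continuous kernel. The treatment of the moment matrix and of the Taylor remainder in [12] then applies to the realized design. The stochastic part of the local polynomial estimator is made up of martingales $\sum_iw((X_i-x)/h_n)\varepsilon_i$ with predictable variation $O_P(nh_n^d)$. These are $O_P((nh_n^d)^{1/2})$, so Stone's rate is retained.

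Thus the smoothness condition of Liese and Steinke protects against sequential sampling, whereas the bound on $\omega_n$ that it implies does not. For the Hölder class with $\beta=d=2$ we have $\kappa=1/14$. By Corollary 9, a bound $\omega_n\le C_0n^{-1/3}$ then guarantees only the error $n^{-11/42}$.

By Example 2, Theorems 5 and 8 settle the question of [14] for Matérn kernels of non-integer smoothness $\beta>1$ in dimension $d\ge2$, provided the interval may be centred at any estimator. The optimal half-width is of order $n^\kappa\,\mathrm{sd}_n(x)$. The lower bound applies in particular to intervals centred at the posterior mean. We do not know whether the posterior mean attains the upper bound.

Several points are left open. We do not claim that Theorem 5 is sharp for $|\gamma|\ge2$, or that the factor $\sqrt{\log n}$ is sharp for $d=1$ or $\beta\le1$. The Sobolev case with integer $\beta$ is not covered. Finally, the estimator uses $\beta$, $L$ and $V$, and it is not designed for efficient computation.

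## 5. PROOFS

**Proof of Lemma 3.** Let $[f]$ be the homogeneous seminorm. In the Hölder case this is the second term of the norm. In the Sobolev case it is obtained by replacing $1+|\xi|^2$ by $|\xi|^2$. The map $f\mapsto F=r^{-\beta}f(x+r\,\cdot)$ preserves this seminorm, and $\|r^\beta G(\cdot/r)\|\le\|G\|$ for $r\le1$. It is therefore enough to prove (b), (c) and (d) for $r=1$, assuming only $[F]\le1$.

In the Hölder case all assertions follow from Taylor's formula and the product rule.

Consider the Sobolev case. For $|\alpha|=s$ and $0<\eta<1$, the Cauchy–Schwarz inequality gives

$$|D_\alpha F(x)-D_\alpha F(y)|\le C\int|\xi|^s\min(1,|\xi||x-y|)\,|\widehat F(\xi)|\,\mathrm d\xi\le C|x-y|^\eta\,[F]. \tag{20}$$

Likewise $\sup|D_\alpha f|\le C\|f\|$ for $|\alpha|\le s$. This proves (a).

Write $F=F_0+F_1$, where $\widehat F_0$ is the restriction of $\widehat F$ to the unit ball. Then $\|F_1\|\le C$, and $\|D_\alpha F_0\|\le C$ for $|\alpha|=k_0+1$. The local Sobolev inequality, summed over a grid of unit cubes, reads $\sum_Q\sup_Q|G|^2\le C\|G\|^2$. Apply it to $F_1$ and to these derivatives of $F_0$. Approximating $F_0$ by its Taylor polynomials then gives (b).

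For (c) put $M=1+\max_{|\alpha|\le s}|D_\alpha F(0)|$. By (20), $|F|\le CM$ on $[-1,1]^d$, and so $|F_0|\le CM$ there. The derivatives of $F_0$ of order $k_0+1$ are bounded. Hence all its derivatives of lower order are bounded by $CM$ on this cube, and $\|\chi F_0\|\le CM$. Also $\|\chi F_1\|\le C\|F_1\|\le C$.

In (d) the supports are disjoint, so the Sobolev norm of integer order $k_0$ is at most $C\|(b_k)\|_{\ell^2}$. □

The next lemma says that a function which is not flat can be small only near a set of dimension $d-1$. It is related to Yomdin's [17] bounds for the zero sets of almost polynomial functions. We use the length scale

$$\rho(f,x)=\max_{|\alpha|\le s}|D_\alpha f(x)|^{1/(\beta-|\alpha|)},$$

which is familiar from Calderón–Zygmund decompositions of smooth functions.

**Lemma 11.** There is a constant $c_1\in(0,1]$ with the following property. Let $\|f\|\le1$, and let $Q_0\ni x$ be a cube with edge length $0<\ell\le c_1\rho(f,x)$. Divide $Q_0$ into $2^{jd}$ cubes with edge length $r=2^{-j}\ell$. For every $M>0$, at most $C_M2^{j(d-1)}$ of these cubes $Q$ satisfy $\inf_Q|f|\le Mr^\beta$. The constant $C_M$ depends only on $M,d,\beta,p$.

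*Proof.* After rescaling we may assume $x=0$ and $\rho=1$. Then $|D_\alpha f(0)|\le1$ for $|\alpha|\le s$, with equality for some $\alpha$ of order $k$, say. The derivatives of order $s$ have Hölder constant at most $B$. So every derivative of order at most $s$ varies by at most $Cc_1^\eta$ on $Q_0$.

We may assume that $r$ is smaller than any given constant depending on $M$, since otherwise $j$ is bounded. If $k=0$, then $|f|\ge1/2$ on $Q_0$ for small $c_1$, and no cube is counted.

Let $k\ge1$. The form $v\mapsto\partial_v^kf(0)$ has bounded coefficients, one of which has modulus at least $1$. It is therefore bounded away from zero on a spherical cap of fixed radius. For small $c_1$ we find unit vectors $v_1,\dots,v_d$ in this cap such that on $Q_0$

$$c\le|\partial_{v_i}^kf|\le C,\qquad|\nabla f|\le C\max_i|\partial_{v_i}f|. \tag{21}$$

We claim that for every $A>0$

$$\operatorname{vol}\{y\in Q_0:|\nabla f(y)|>A|f(y)|\}\le C\ell^{d-1}/A. \tag{22}$$

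Let $\varphi$ be the restriction of $f$ to a chord of $Q_0$ in direction $v_i$. By Rolle's theorem, $\varphi$ and $\varphi'$ together have fewer than $2k$ zeros. Let $y$ be a point at distance $R>0$ from the set formed by these zeros and the two end points. Then $|\varphi|$ is monotone on $[y-R,y+R]$. Hence $|\varphi|\le|\varphi(y)|$ on one half $I$ of this interval.

A $k$-th difference on $I$, together with (21), gives $R^k\le C|\varphi(y)|$. It follows that

$$|\varphi'(y)|\le C|\varphi(y)|/R .$$

For $k=1$ this is immediate from (21). For $k\ge2$, the Taylor polynomial of $\varphi$ at $y$ of degree $k-1$ is bounded on $I$ by $|\varphi(y)|+CR^k\le C|\varphi(y)|$, and Markov's inequality for polynomials applies. Consequently the set $\{|\varphi'|>cA|\varphi|\}$ has length at most $C/A$. Fubini's theorem and (21) give (22).

Now let $Q$ be one of the cubes to be counted, and let $z$ be a point of its closure with $|f(z)|\le Mr^\beta$. Let $T$ be the Taylor polynomial of $f$ at $z$ of degree $s$, and put $G=\sup_Q|\nabla T|$. By (21) and Markov's inequality, $G\ge cr^{k-1}$. As $\beta>k$ and $r$ is small, we have

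$$|\nabla f-\nabla T|\le Cr^{\beta-1}\le G/4\ \text{ on }Q,\qquad Mr^\beta\le rG .$$

Therefore $|f|\le CrG$ on $Q$. Since $T$ has bounded degree, $|\nabla T|\ge G/2$ on a subset of $Q$ of volume at least $cr^d$. On this subset $|\nabla f|\ge G/4$, so it lies in the set (22) with $A=c/r$. Comparing volumes shows that there are at most $C(\ell/r)^{d-1}$ such cubes. □

**Proof of Proposition 4.** We construct $u$ and $f^*$ for each pair $(f,x)$, and let $\mathcal U$ be the set of all functions $u$ obtained. The inequality $uf\ge u^2$ will imply $|u|\le B$. Write $\rho=\rho(f,x)$. If $\rho=0$, take $u=f^*=0$.

Otherwise we shall choose an integer power of two $\ell\le1$ and put

$$f^*=f\cdot\chi((\cdot-x)/\ell).$$

Let $Q_0$ be the half-open cube with edge length $\ell$ whose centre is a point of $(\ell/4)\mathbb Z^d$ nearest to $x$. It contains the support of $f^*$. The function $u$ will vanish outside $Q_0$.

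*Case 1: $\beta\le1$ or $|f(x)|\ge h$.* Put $\beta'=\min(\beta,1)$. Let $\ell$ be the largest power of two with $\ell^{\beta'}\le c|f(x)|$. If $c$ is small, Lemma 3(a) shows that $\ell\le1$, that $f$ has constant sign on $Q_0$, and that $\ell^{\beta'}\le|f|\le C\ell^{\beta'}$ there.

Take $u=0$ if $|f(x)|\le t$, and $u=\operatorname{sign}(f(x))\,\ell^{\beta'}1_{Q_0}$ otherwise. The first two inequalities in (8) hold. Lemma 3(c) gives $\|f^*\|\le C$ if $\beta\le1$, and $\|f^*\|\le C\ell^{1-\beta}\le Ch^{1-\beta}\le C\Pi$ if $\beta>1$. When $u\ne0$ we have $\ell\ge ct^{1/\beta'}$. So this case produces at most $n^C$ functions.

*Case 2: $\beta>1$ and $|f(x)|<h$.* Let $\ell$ be the largest power of two with $\ell\le\min(h,c_1\rho)$. If $c_1\rho\le h$, Lemma 3(c) and the definition of $\rho$ give $\|f^*\|\le C$. Otherwise $\ell>h/2$, and Lemma 3(c) with $|f(x)|<h$ gives $\|f^*\|\le Ch^{1-\beta}\le C\Pi$.

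If $|f|\le t$ on $Q_0$, take $u=0$. In the remaining situation $t<\sup_{Q_0}|f|\le C\rho^\beta$. Thus $\ell\ge c\min(h,t^{1/\beta})$, and there are at most $n^C$ possible cubes $Q_0$.

We now approximate $f$ on $Q_0$ by successive refinement, as in Kolmogorov and Tikhomirov [9] and Birman and Solomyak [3], but we refine only where $f$ is small. For a dyadic subcube $Q$ of $Q_0$ of generation $j$ put

$$r_j=2^{-j}\ell,\qquad t_j=\max\big(t,\ r_j^\beta\,2^{-j(d-1)/p}\big),\qquad\Delta_Q=E(f,Q)+t_j .$$

Starting with $Q_0$, split a cube $Q$ into its $2^d$ children if and only if

$$\Delta_Q>2t\qquad\text{and}\qquad\inf_Q|f|\le4\Delta_Q. \tag{23}$$

*Size of the tree.* A split cube satisfies $\Delta_Q\le E(f,Q)+r_j^\beta+\Delta_Q/2$, and hence $\Delta_Q\le Cr_j^\beta$. By Lemma 11, the number $N_j$ of split cubes of generation $j$ is at most $C2^{j(d-1)}$. Let $W_j$ be the sum of $\Delta_Q/t_j$ over these cubes, and let $W=\sum_jW_j$. Note that $W_j\ge N_j$.

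Let $j_0$ be the first index with $t_{j_0}=t$. For $j<j_0$, Hölder's inequality and Lemma 3(b) give

$$W_j\le N_j+CN_j^{1-1/p}\,2^{j(d-1)/p}\le C2^{j(d-1)} .$$

For $j\ge j_0$ every split cube has $E(f,Q)>t$, and

$$r_j^\beta/t\le2^{j_0(d-1)/p}\,2^{-(j-j_0)\beta}.$$

If $p=2$, it follows that

$$W_j\le2\sum_Q(E(f,Q)/t)^2\le C2^{j_0(d-1)}4^{-(j-j_0)\beta}.$$

If $p=\infty$, only a bounded number of generations $j\ge j_0$ contain split cubes, and for these $W_j\le CN_j\le C2^{j_0(d-1)}$. In both cases $W\le C\sum_{j\le j_0}2^{j(d-1)}$.

For $d=1$ this gives $W\le C\log n$. For $d\ge2$, the definition of $j_0$, the inequality $\ell\le h$ and (7) give

$$2^{j_0(d-1)}\le C\,(h^\beta/t)^{(d-1)/(\beta+(d-1)/p)}=C\Pi^2 .$$

Hence $W\le C\Pi^2$ for all $d$. In particular the tree has at most $1+2^dW$ cubes.

*Coding the approximation.* To every cube $Q$ of the tree we assign a polynomial $R_Q$ with $|f-R_Q|\le\Delta_Q$ on $Q$. Let $R'$ be the polynomial already assigned to the parent $Q'$, with $R'=0$ for $Q=Q_0$. Let $R^*$ be a best approximation to $f$ on $Q$ of degree at most $k_0$. Expand $R^*-R'$ in the monomials $((\cdot-x_Q)/r_j)^\alpha$, $|\alpha|\le k_0$, where $x_Q$ is the centre of $Q$. If $J$ is the number of these monomials, round the coefficients to the nearest integer multiples of $t_j/J$. Adding $R'$ gives $R_Q$.

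For $Q\ne Q_0$ we have $|R^*-R'|\le2\Delta_{Q'}$ on $Q$, and $t_j\ge ct_{j-1}$. So the $J$ integers have modulus at most $C\Delta_{Q'}/t_{j-1}$. For $Q_0$ they have modulus at most $C/t$, which leaves at most $n^C$ possibilities.

List the cubes generation by generation. Record for each cube whether it is split, and record the integers of each cube other than $Q_0$ in unary notation. This gives a word of length at most $C(1+W)$ over a fixed finite alphabet.

Let $\widetilde f$ be the function that equals $R_Q$ on each unsplit cube $Q$ of the tree and vanishes outside $Q_0$. It is determined by $Q_0$, the integers of $Q_0$ and this word. So there are at most $n^Ce^{C\Pi^2}\le e^{C\Pi^2}$ such functions.

*The test function.* One of the conditions (23) fails on every unsplit cube. Hence $|f-\widetilde f|\le\max(2t,|f|/4)$ on $Q_0$. Put

$$u=\tfrac12\,\widetilde f\;1\{|\widetilde f|\ge4t\}.$$

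Where $u\ne0$ we have $1\le f/u\le3$. At the other points of $Q_0$ we have $|f|\le6t$. This gives the first two inequalities in (8). □

**Proof of Theorem 5.** Since $(1+y+y^2/2)(1-y+y^2/2)\ge1$, we have $e^{\pm\psi(y)}\le1\pm y+y^2/2$ for all real $y$. Fix $u\in\mathcal U$ and write $u_i=u(X_i)$ and $U=\sum_iu_i^2$. From (2), the bound $|u_i|\le B$ and the choice of $\lambda$ we obtain

$$\mathbb E\big[e^{\psi(\lambda u_i\varepsilon_i)}\,\big|\,\mathcal F_{i-1}\big]\le e^{\lambda u_i^2/4},\qquad\mathbb E\big[e^{-\psi(\lambda(u_i\varepsilon_i+u_i^2))}\,\big|\,\mathcal F_{i-1}\big]\le e^{-3\lambda u_i^2/4}.$$

Apply Markov's inequality to the two resulting exponential supermartingales, and take a union bound over $\mathcal U$. With probability at least $1-\delta$, all $u\in\mathcal U$ satisfy

$$\sum_i\psi(\lambda u_i\varepsilon_i)\le\frac\lambda4U+\zeta,\qquad\sum_i\psi\big(\lambda(u_i\varepsilon_i+u_i^2)\big)\ge\frac{3\lambda}4U-\zeta. \tag{24}$$

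We work on this event. By the first inequality and the continuity of $\psi$, every function uniformly close enough to $m$ on $\Omega$ is accepted. So $\widehat m_n$ is accepted.

Put $f=m-\widehat m_n$. Then $\|f\|\le2L=1$. Given $x\in\Omega$, take $u$ and $f^*$ from Proposition 4. Because $uf\ge u^2$,

$$u_i\big(Y_i-\widehat m_n(X_i)\big)=u_i\varepsilon_i+u_if(X_i)\ge u_i\varepsilon_i+u_i^2 .$$

As $\psi$ is increasing, (9) and the second inequality in (24) give $U\le(4\zeta+2)/\lambda$. By (8),

$$\sum_if^*(X_i)^2\le C(U+nt^2)\le C\big(\Pi^2+\log(1/\delta)\big),\qquad\|f^*\|\le C\Pi .$$

After division by $C(\Pi+\sqrt{\log(1/\delta)})$, both $f^*$ and $-f^*$ are therefore admissible in (3). Since $D_\gamma f^*(x)=D_\gamma f(x)$ for $|\gamma|\le s$, the theorem follows. □
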